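# Optimal levels for bivariate density representation: consistency and minimax rates for any number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delicado and Vieu (2015) select the probability contents of $J$ level sets by minimizing the distance between a density and the piecewise uniform density defined by those sets. They prove that the plug-in contents are consistent for fixed $J$, under an identifiability condition and a uniform convergence condition. We remove both conditions for the four metrics they use. We then find the minimax rate for estimating the optimal contents, jointly in $J$ and the sample size $n$, for the $L_1$ and $L_2$ criteria. This result concerns bivariate densities of smoothness $s>4$, truncated to a level set on which they decrease along rays from a nondegenerate mode. For $J$ below a fixed threshold, the optimum is also assumed to be unique and nondegenerate. In total variation between band probabilities, the rate is $n^{-s/(2s+1)}$ for fixed $J$, deteriorates to $n^{-(s-2)/(2s)}$ at $J\asymp n^{1/(2s)}$, and then improves to $n^{-(s-1)/(2s+1)}$. A kernel plug-in estimator, with bandwidth depending on $n$, $J$ and $s$, attains it throughout.

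*Keywords:* Bivariate density representation, decreasing rearrangement, level sets, minimax rates, minimum distance estimation, quantization.

## 1. Introduction

Given a bivariate density $f$, write $C_\alpha=\{f\ge\gamma_\alpha\}$ for its level set of probability $\alpha$, and suppose for now that its support $C_1$ has finite Lebesgue measure $\lambda(C_1)$. An ordered vector $\theta=(\alpha_1,\dots,\alpha_J)$ divides $C_1$ into $N=J+1$ bands. With $\alpha_0=0$, $\alpha_N=1$ and $C_0=\emptyset$, the contour plot defines the density
$$g_{f,\theta}=\sum_{j=1}^N\frac{\alpha_j-\alpha_{j-1}}{\lambda(C_{\alpha_j}\setminus C_{\alpha_{j-1}})}\,I_{C_{\alpha_j}\setminus C_{\alpha_{j-1}}}.$$
For a distance $D$ between densities, Delicado and Vieu (2015) call $\theta^*$ optimal if it solves
$$\min_\theta D(f,g_{f,\theta}).\tag{1.1}$$
They estimate it by the solution $\hat\theta_n$ of the same problem for an estimate $f_n$ of $f$. Their Theorem 2 states that $\hat\theta_n\to\theta^*$ almost surely, for fixed $J$, under four assumptions. It leaves three questions open.

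- Is it enough that $f_n$ is consistent and $\theta^*$ is unique? We show that it is, for the $L_1$, $L_2$ and Hellinger distances and the $L_2$ distance between logarithms (Theorem 1).
- When is $\theta^*$ unique? For the $L_1$ and $L_2$ distances and a class of smooth unimodal densities, it is unique whenever $J$ is at least a constant $J_0$ (Theorem 2).
- How accurately can $\theta^*$ be estimated? In the same setting, assuming a unique nondegenerate optimum when $J<J_0$, we obtain the minimax risk up to constants independent of $n$ and $J$ (Theorem 3). This is the main result. The risk is not monotone in $J$.

Section 2 treats a fixed number of levels and Section 3 an arbitrary number. Section 4 gives the conclusions. The formal assumptions and all proofs are in Appendix A.

## 2. Optimal levels when their number is fixed

### 2.1. Optimality in terms of areas

Let $C_1\subset\mathbf R^d$ have measure $A\in(0,\infty)$, and let $f$ be a density on $C_1$. We call its decreasing rearrangement $\varphi$ the *profile* of $f$, and put $F(v)=\int_0^v\varphi$.

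A *grid* is a vector $\mathbf v$ with $0=v_0\le v_1\le\dots\le v_N=A$. Let $P_{\mathbf v}\varphi$ equal the mean of $\varphi$ on each cell $I_j=[v_{j-1},v_j]$. Choose nested sets of measures $v_j$ on which $f$ is largest, and average $f$ over the resulting bands. For the four distances above, the distance from $f$ to this average is
$$Q_f(\mathbf v)=D(\varphi,P_{\mathbf v}\varphi),$$
however ties are broken. The set of optimal contents is
$$\Theta^*(f)=\{(F(v_1),\dots,F(v_J)):\mathbf v\text{ minimizes }Q_f\}.$$
If $f$ is positive on $C_1$ and has no flat parts, this is the solution set of (1.1). The definition also covers estimates such as histograms, for which some of the sets $C_\alpha$ do not exist.

### 2.2. Case of an estimated density

**Theorem 1.** *Fix $J$. Let $D$ be the $L_1$, $L_2$ or Hellinger distance on $C_1$, or the $L_2$ distance between logarithms. Let $f$ be a density on $C_1$ at finite distance from the uniform one, and let $f_n$ be random densities on $C_1$ with $D(f_n,f)\to0$ almost surely. Then*
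$$\sup_{\theta\in\Theta^*(f_n)}\operatorname{dist}(\theta,\Theta^*(f))\to0\quad\text{almost surely}.$$
*In particular, $\hat\theta_n\to\theta^*$ almost surely if the optimum is unique.*

Thus assumptions Ass.3 and Ass.4 of Delicado and Vieu (2015) can be dropped for these distances. Their Ass.4 asks that $D(g_{f_n,\alpha},g_{f,\alpha})\to0$ uniformly in $\alpha$, which they verify only level by level. Their Ass.3 asks that convergence of the criterion to its value at any $\alpha_0$ force convergence to $\alpha_0$. It has to be read at $\alpha_0=\alpha^*$ only, since $g_{f,0}=g_{f,1}$.

## 3. Optimal levels when their number is arbitrary

From now on $d=2$ and $D$ is the $L_p$ distance, with $p\in\{1,2\}$. We observe an independent sample $X_1,\dots,X_n$ from a density $f$ on $\mathbf R^2$. As Delicado and Vieu (2015) recommend for unbounded supports, we fix $\beta\in(0,1)$ and represent the truncated density $f_\beta=fI_{C_\beta}/\beta$. Thus $A=\lambda(C_\beta)$, and a grid has contents $\alpha_j=F(v_j)/\beta$. The set $C_\beta$ is unknown.

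### 3.1. Uniqueness of the optimal levels

Let $\mathcal F=\mathcal F(s,B,\beta)$ be the class defined by Cond.1 and Cond.2 in the Appendix. Its members have Hölder norm of order $s>4$ at most $B$. On a level set slightly larger than $C_\beta$, they decrease along rays from a nondegenerate mode. No symmetry or convexity is required.

**Theorem 2.** *There is $J_0=J_0(s,B,\beta)$ such that, for $p\in\{1,2\}$, $J\ge J_0$ and $f\in\mathcal F$, problem (1.1) for $f_\beta$ has a unique solution $\theta^*(f)$.*

Eventual uniqueness of this kind is known for best approximation of a smooth function with free knots (Barrow et al. 1978, Chow 1982). Here the profile need not be twice differentiable at the mode, and for $p=1$ the cell means are not best approximations. We also need a stability bound that is uniform in $J$, which Lemma 5 provides.

For $J\ge J_0$, put $\mathcal F_J=\mathcal F$. For $J<J_0$, let $\mathcal F_J$ consist of the members of $\mathcal F$ whose criterion grows quadratically away from its minimizer, with constant $c_0$ (Cond.3). For suitable $B$ and $c_0$, any given normal density belongs to all the classes $\mathcal F_J$.

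### 3.2. Minimax rates

We measure the error by
$$\|\theta-\theta'\|=\sum_{j=1}^N\big|(\alpha_j-\alpha_{j-1})-(\alpha'_j-\alpha'_{j-1})\big|.$$
This is twice the total variation distance between the band probabilities, and it dominates $\max_j|\alpha_j-\alpha_j'|$. We use the same notation for grids.

Let $K$ be a $C^\infty$ product kernel supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-2}K(\cdot/h)$ and $\hat f=n^{-1}\sum_iK_h(\cdot-X_i)$. Let $\hat\varphi$ be the profile of $\max(\hat f,0)$, let $\hat F(v)=\int_0^v\hat\varphi$, and define $\hat A$ by $\hat F(\hat A)=\beta$. The plug-in estimator $\hat\theta_n$ has coordinates $\hat F(\hat v_j)/\beta$, where $\hat{\mathbf v}$ is any measurably chosen optimal grid for $\hat\varphi$ on $[0,\hat A]$.

**Table 1.** Bandwidth and rate, with $N=J+1$.

| Range | Number of bands | Bandwidth $h$ | Rate $\Psi_{n,N}$ |
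|---|---|---|---|
| I | $2\le N\le n^{\frac1{2s}}$ | $(nN)^{-\frac1{2s+1}}$ | $N^{\frac{3s+2}{2s+1}}\,n^{-\frac s{2s+1}}$ |
| II | $n^{\frac1{2s}}<N\le n^{\frac3{4s+2}}$ | $(N^2/n)^{\frac1{2s-2}}$ | $N^{-\frac{s+2}{s-1}}\,n^{-\frac{s-4}{2s-2}}$ |
| III | $N>n^{\frac3{4s+2}}$ | $n^{-\frac1{2s+1}}$ | $n^{-\frac{s-1}{2s+1}}$ |

**Theorem 3.** *Let $s>4$, $\beta\in(0,1)$ and $p\in\{1,2\}$. There are positive constants $c,C,n_0$, independent of $J$, such that the following hold for all $n\ge n_0$ and all $J\ge1$.*

*(a) With the bandwidth of Table 1,*
$$\sup_{f\in\mathcal F_J}E_f\|\hat\theta_n-\theta^*(f)\|\le C\,\Psi_{n,N}.$$

*(b) Suppose that $B$ is large enough in terms of $(s,\beta)$, and $c_0$ is small enough in terms of $(s,\beta,B)$. Then, with the infimum taken over all estimators,*
$$\inf_{\tilde\theta}\sup_{f\in\mathcal F_J}E_f\|\tilde\theta-\theta^*(f)\|\ge c\,\Psi_{n,N}.$$
*In ranges I and II, this bound also holds for the loss $\max_j|\tilde\alpha_j-\alpha_j^*|$.*

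The rate increases with $N$ in range I and decreases in range II. For either loss, the largest minimax risk over all $J$ is therefore of order $n^{-(s-2)/(2s)}$, reached at $J\asymp n^{1/(2s)}$. In particular, the plug-in contents are consistent on these classes along every sequence $J_n$, however fast it grows.

Informally, the three ranges arise as follows. The optimality equations link each level to its neighbours like a discrete Laplacian. An error $h^s$ repeated on $M$ consecutive contours then moves the levels by $M^2h^s$. In range I all contours contribute. In range II the errors cancel across bands thinner than $h$, and only the $M=(Nh^2)^{-1}$ bands nearest the mode are wider than that. In range III the main error comes from estimating the slope of the profile.

For fixed $J$, the rate $n^{-s/(2s+1)}$ is faster than the usual rate $n^{-s/(2s+2)}$ for a bivariate density. This gain from averaging along a contour is known. Qiao (2021) obtained it for surface integrals on a level set, and Chen and Gao (2025) proved its optimality for integrals over submanifolds and upper contour sets. Those results concern one prescribed level.

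For $p=2$, problem (1.1) is $k$-means clustering of the density values, that is, the natural breaks of Jenks (1967). Duong (2025) compares that rule with others empirically. Wong (1984) describes univariate sample $k$-means cells when $k$ grows, and Liu and Pagès (2018) give convergence rates for optimal quantizers. In sample $k$-means the values to be clustered are observed, whereas here they must be estimated. Delicado and Vieu (2017) pursue level selection for samples of densities. We know of no earlier minimax result for (1.1).

## 4. Conclusions

For four standard metrics, consistency of the density estimate is enough for the selected levels to approach the optimal set. On the smooth unimodal classes $\mathcal F_J$, the plug-in rule for the $L_1$ and $L_2$ criteria is also minimax rate optimal for every number of levels, provided that the bandwidth takes this number into account. The rate theorem does not cover saddle points or smoothness $s\le4$, and its bandwidth uses $s$. In range III we have not determined the exact rate for the maximum loss.

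## Appendix A. Theoretical issues

### Theoretical issues in Section 2

**Proof of Theorem 1.** Fix an outcome with $D(f_n,f)\to0$. Each distance has the form $\|\Gamma(f)-\Gamma(g)\|_q$, with $\Gamma$ increasing and $q\in\{1,2\}$. Rearrangement commutes with $\Gamma$ and does not increase $L_q$ distances, so $D(\varphi_n,\varphi)\to0$. Convergence in measure and Scheffé's lemma give $\|\varphi_n-\varphi\|_1\to0$. Hence $F_n\to F$ uniformly.

Let $\mathbf v^n\to\mathbf v$. On a cell with positive limiting length, the mean $m_n$ of $\varphi_n$ converges to the corresponding mean of $\varphi$, which is positive in the logarithmic case.

On a cell $I$ with $|I|\to0$, we have $|I|\,|\Gamma(m_n)|^q\to0$. For the first three distances, this quantity is at most $\int_I|\Gamma(\varphi_n)|^q$, and uniform integrability applies. For the fourth, the inequalities $|I|^{-1}\int_I\log\varphi_n\le\log m_n\le-\log|I|$ bound it by $\int_I\log^2\varphi_n+|I|\log^2|I|$, which also tends to zero.

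Thus $D(P_{\mathbf v^n}\varphi_n,P_{\mathbf v}\varphi)\to0$ and $Q_{f_n}(\mathbf v^n)\to Q_f(\mathbf v)$. Applied to constant sequences of densities, this shows that the criteria are continuous, so minimizers exist. It also shows that every limit point of minimizers of $Q_{f_n}$ minimizes $Q_f$. Compactness of the set of grids and uniform convergence of $F_n$ finish the proof. ∎

### Commented assumptions for Theorems 2 and 3

The Hölder space $C^t$ consists of functions with bounded derivatives up to order $\lceil t\rceil-1$, the last being Hölder of exponent $t+1-\lceil t\rceil$.

**Cond.1** $\|f\|_{C^s(\mathbf R^2)}\le B$.

**Cond.2** $\gamma_\beta\ge2/B$, and there is $x_0$ such that $(x-x_0)\cdot\nabla f(x)\le-|x-x_0|^2/B$ whenever $f(x)\ge\gamma_\beta-1/B$.

**Cond.3** (only for $J<J_0$) There is $\theta^*$ such that $D(f_\beta,g_{f_\beta,\theta})-D(f_\beta,g_{f_\beta,\theta^*})\ge c_0\|\theta-\theta^*\|^2$ for all $\theta$.

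Every strongly log-concave density in $C^s$ satisfies Cond.1 and Cond.2 for large $B$. Cond.3 is a uniform version of uniqueness together with the positive definite Hessian condition used for $k$-means (Pollard 1982). We check it for normal densities after the proof of Theorem 2.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $N$ or the member of the class, and $o(1)$ is uniform in the same sense. Put
$$\eta=\min\{1/4,(s-4)/2\},\qquad\kappa=p/(p+1),\qquad t_j=j/N.$$
We write $G=O_t(v^a)$ if $y\mapsto G(e^y)$ has $C^t$ norm $\lesssim e^{ay_0}$ on each interval $[y_0-1,y_0]$ of its domain.

For a profile $\varphi$, let $\psi=-\varphi'$ and $\xi=\log\psi$. We call $\varphi$ *regular*, with constant $\Lambda\lesssim1$, if $\varphi\asymp1$, $\psi\asymp1$ and, for $0<v<v'$,
$$|\xi'(v)|\le\Lambda v^{-1/2},\quad|\xi''(v)|\le\Lambda v^{-3/2},\quad|\xi''(v')-\xi''(v)|\le\Lambda v^{-3/2-\eta}(v'-v)^\eta.\tag{A.1}$$

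### Regularity of the profile

**Lemma 4.** *Let $f\in\mathcal F$. Then $A\asymp1$, and the following hold for a constant $c>0$.*

*(a) If $\|\tilde f-f\|_{C^{3+\eta}}\le c$, the profile of $\max(\tilde f,0)$ is regular on $[0,A+c]$.*

*(b) For $0<v\le A+c$, the level set of $f$ with area $v$ has boundary $x(v,\omega)=x_0+\rho(v,\omega)\omega$, where $\omega$ runs over the unit circle. Uniformly in $\omega$, we have $\rho\asymp\sqrt v$, $\rho=O_s(\sqrt v)$ and $W:=\rho\,\partial_v\rho=O_{s-1}(1)$.*

**Proof.** By Cond.2, the set $\{f\ge\gamma_\beta-1/B\}$ is star-shaped about $x_0$, and by Cond.1 its radius is bounded. Also $\nabla f(x_0)=0$, $\nabla^2f(x_0)\le-B^{-1}\mathrm{Id}$ and $\beta/B\le A\le B/2$.

Along a ray in this set, Taylor's formula gives
$$G:=f(x_0)-f(x_0+\rho\omega)=q_\omega\rho^2(1+O_{3+\eta}(\rho)),$$
with $q_\omega\asymp1$, $G\asymp\rho^2$ and $d\log G/d\log\rho\asymp1$. The inverse function theorem in logarithmic coordinates yields $\rho^2=(G/q_\omega)(1+O_{3+\eta}(\sqrt G))$. The area $v=\frac12\int\rho^2d\omega$ therefore equals $qG(1+O_{3+\eta}(\sqrt G))$, with $q\asymp1$ and $d\log v/d\log G\asymp1$. A second inversion gives
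$$f(x_0)-\varphi(v)=(v/q)(1+O_{3+\eta}(\sqrt v)),\qquad\psi\asymp1.$$
Hence $\psi=1/q+O_{2+\eta}(\sqrt v)$, which implies (A.1). The same two inversions, starting from $G=O_s(\rho^2)$, give (b).

For small $c$, the Hessian of $\tilde f$ is uniformly negative definite on a fixed ball about $x_0$, and $\tilde f$ has a critical point within $O(c)$ of $x_0$. The inequality of Cond.2 holds about that point, with a larger constant, on $\{\tilde f\ge\gamma_\beta-3/(4B)\}$. Inside the ball this follows from concavity, and outside it from closeness in $C^1$. The argument for (A.1) therefore applies to $\tilde f$. ∎

In these coordinates $dx=W\,dv\,d\omega$ and $\int W\,d\omega=1$. For a function $U$ on the plane, define its contour average
$$SU(v)=\int U(x(v,\omega))\,W(v,\omega)\,d\omega.$$

### The optimality equations

Let $\varphi$ be regular and let $I=[a,b]$ have length $\Delta$. Denote the mean of $\varphi$ on $I$ by $m$, and define $u\in I$ by $\varphi(u)=m$. Put $w=(u-a)/\Delta$ if $p=1$ and $w=1/2$ if $p=2$, and let
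$$L(I)=2(1-w)(\varphi(a)-m),\qquad R(I)=2w(m-\varphi(b)).$$
Direct differentiation shows that the cost $\int_I|\varphi-m|^p$ has derivative $-L^p$ in $a$ and $R^p$ in $b$. A grid is thus stationary exactly when $R(I_j)=L(I_{j+1})$ for all $j<N$. Equivalently, the quantity
$$H_k(\varphi,\mathbf v)=\log L(I_k)+\sum_{j=k}^N\log\frac{R(I_j)}{L(I_j)}$$
does not depend on $k$. We measure vectors modulo constants by $|z|_*=\min_cN^{-1}\sum_k|z_k-c|$.

For $\zeta\in C[0,1]$, define
$$\mathcal L[\zeta]=\log\Big(4(1-w)\int_0^1(1-y)e^\zeta dy\Big),\qquad\mathcal R[\zeta]=\log\Big(4w\int_0^1ye^\zeta dy\Big).$$
Here $w=1/2$ if $p=2$, and $w$ solves $\int_0^we^\zeta=\int_0^1(1-y)e^\zeta$ if $p=1$. With $\Delta_j=|I_j|$ and $\xi_j(y)=\xi(v_{j-1}+y\Delta_j)$, we have
$$L(I_j)=\tfrac12\Delta_je^{\mathcal L[\xi_j]},\qquad R(I_j)=\tfrac12\Delta_je^{\mathcal R[\xi_j]}.$$
For $p=1$, the derivative of $w$ in the direction $z$ is $e^{-\zeta(w)}\{\int_0^1(1-y)e^\zeta z-\int_0^we^\zeta z\}$. This gives the following facts on bounded subsets of $C[0,1]$, where $w$ stays away from $0$ and $1$.

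- (P1) Both functionals vanish at $0$, and adding a constant to $\zeta$ adds that constant to them.
- (P2) Both are continuously differentiable, with bounded derivatives. If $\zeta$ has a bounded Lipschitz constant, their derivatives at $\zeta$ and $\tilde\zeta$ differ by $O(\|\tilde\zeta-\zeta\|_\infty)$ in operator norm.
- (P3) The derivative of $\mathcal R-\mathcal L$ at $0$, in the direction $z(y)=y$, is $1/3$ for $p=2$ and $1/3+1/6$ for $p=1$. In both cases it equals $1-\kappa$.

Set $Z_j=\int_{I_j}\psi^\kappa$. This is the companding change of variable from quantization theory (Panter and Dite 1951). Put
$$\mathcal E[\zeta]=\mathcal R[\zeta]-\mathcal L[\zeta]-(1-\kappa)(\zeta(1)-\zeta(0)),\qquad\mathcal G[\zeta]=\mathcal L[\zeta]-(1-\kappa)\zeta(0)-\log\int_0^1e^{\kappa\zeta}.$$
These functionals vanish at $0$ and are unchanged by adding constants. By (P3), $\mathcal E'[0]$ annihilates affine functions. Telescoping gives the identity
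$$H_k=\log(Z_k/2)+(1-\kappa)\xi(v_N)+\mathcal G[\xi_k]+\sum_{j\ge k}\mathcal E[\xi_j].\tag{A.2}$$

We call a grid *balanced* if $\Delta_j\asymp1/N$ for all $j$. In that case (A.1) gives $\operatorname{osc}\xi_j\lesssim\Lambda(jN)^{-1/2}$, where $\operatorname{osc}$ denotes oscillation.

**Lemma 5.** *Let $\varphi$ be regular with constant $\Lambda$.*

*(a) Every optimal grid with $v_N\asymp1$ is stationary and balanced, and satisfies $|\log(\Delta_{j+1}/\Delta_j)|\lesssim(jN)^{-1/2}$.*

*(b) For balanced grids $\mathbf v,\mathbf v'$, possibly with different right endpoints,*
$$\big|H(\varphi,\mathbf v')-H(\varphi,\mathbf v)-(\log(Z'_k/Z_k))_k\big|_*\lesssim\Lambda N^{-\eta}\|\mathbf v'-\mathbf v\|.\tag{A.3}$$
*If $\Lambda N^{-\eta}$ is below a suitable constant, then*
$$\|\mathbf v'-\mathbf v\|\lesssim|H(\varphi,\mathbf v')-H(\varphi,\mathbf v)|_*+|v'_N-v_N|.\tag{A.4}$$

**Proof.** (a) Splitting a cell $[a,b]$ at $a+t$ changes its cost by $-L^pt+o(t)<0$. An optimal grid therefore has distinct points and is stationary. By (P1) and (P2),
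$$|\log(\Delta_{j+1}/\Delta_j)|=|\mathcal R[\xi_j]-\mathcal L[\xi_{j+1}]|\lesssim\operatorname{osc}\xi_j+\operatorname{osc}\xi_{j+1}.$$
Since $\xi$ has bounded variation, all cell lengths are comparable. The last assertion follows from the same inequality.

(b) Move linearly from $\mathbf v$ to $\mathbf v'$, denoting velocities by dots. The intermediate grids are balanced, and $|\dot v_j|\le\sum_i|\dot\Delta_i|=\|\mathbf v'-\mathbf v\|$. Moreover,
$$\dot\xi_j(y)=\xi'(v_{j-1}+y\Delta_j)(\dot v_{j-1}+y\dot\Delta_j).$$
Both $\mathcal G'[\xi_j]$ and $\mathcal E'[\xi_j]$ annihilate constants. The latter is within $O(\operatorname{osc}\xi_j)$ of a functional that annihilates affine functions. For $j\ge2$, (A.1) therefore gives
$$|\mathcal G'[\xi_j]\dot\xi_j|\lesssim\Lambda\big(N^{-1}t_j^{-3/2}|\dot v_{j-1}|+t_j^{-1/2}|\dot\Delta_j|\big),$$
$$|\mathcal E'[\xi_j]\dot\xi_j|\lesssim\Lambda\big(N^{-1-\eta}t_j^{-3/2-\eta}|\dot v_{j-1}|+N^{-1}t_j^{-3/2}|\dot\Delta_j|\big).$$
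These bounds also hold for $j=1$, since $\dot v_0=0$ and $y\xi'(y\Delta_1)$ is continuous and $O(\Lambda\sqrt N)$.

When (A.2) is averaged over $k$, the two terms receive weights $1/N$ and $t_j$, respectively. Their weighted sums are $O(\Lambda N^{-\eta}\|\mathbf v'-\mathbf v\|)$. This proves (A.3).

Differentiating along the same segment shows that any function $\Phi$, applied to each coordinate, satisfies
$$\|\Phi(\mathbf v')-\Phi(\mathbf v)\|\le\Big(\sup|\Phi'|+\int|\Phi''|\Big)\|\mathbf v'-\mathbf v\|.\tag{A.5}$$
Applied to the inverse of $v\mapsto\int_0^v\psi^\kappa$, this gives $\|\mathbf v'-\mathbf v\|\lesssim\sum|Z'_k-Z_k|$.

The numbers $z_k=\log(Z_k'/Z_k)$ are bounded. If $c$ is their median, then $\sum|Z'_k-e^cZ_k|\lesssim|z|_*$. Summing without absolute values gives $|e^c-1|\lesssim|z|_*+|v_N'-v_N|$. Hence $\|\mathbf v'-\mathbf v\|\lesssim|z|_*+|v'_N-v_N|$. Now (A.4) follows by absorbing the right side of (A.3). ∎

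**Proof of Theorem 2.** Choose $J_0$ so that (A.4) applies, for $J\ge J_0$, to all the profiles in Lemma 4(a). For two optimal grids, its right side is zero. ∎

*Normal densities.* Up to scale, the profile is $e^{-v}$. Stationarity reads $L_0(\Delta_{j+1})=R_0(\Delta_j)$, where
$$L_0=2(1-w)(1-m_0),\qquad R_0=2w\Delta\,\frac{e^\Delta-1-\Delta}{\Delta^2},\qquad m_0=\frac{1-e^{-\Delta}}\Delta.$$
For $p=1$, the function $w\Delta=-\log m_0$ is increasing, concave and zero at the origin, so $w$ is nonincreasing. Thus $L_0'>0$ and $R_0'>0$ for both values of $p$. Each $\Delta_j$ is then a function of $\Delta_1$ with positive derivative. Since $\sum\Delta_j=A$, the stationary grid is unique and the Hessian there is nonsingular. Cond.3 follows by compactness.

### The linearized equations

Let $\mathbf v$ be optimal for a regular profile $\varphi$, and let $u_j$ be the point $u$ of the cell $I_j$. For $k\ge2$, put
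$$T_k(g)=\frac d{d\tau}H_k(\varphi+\tau g,\mathbf v)\Big|_{\tau=0}.$$
Let $\tilde I_j=I_j\cup I_{j+1}$, with $\tilde I_N=I_N$. Denote by $o_j$ the oscillation of $g$ on $\tilde I_j$. Denote by $e_j\le o_j$ its uniform distance there from the polynomials of degree at most $q=2\lceil s\rceil$.

**Lemma 6.** *For $k\ge2$,*
$$|T_k(g)|\lesssim N\sum_{j\ge k}\big(|g(v_{j-1})|+|g(u_j)|+|g(v_j)|\big)+N^2\int_{v_{k-1}}^{v_N}|g|,\tag{A.6}$$
$$|T_k(g)|\lesssim N\Big(o_k+o_N+\sum_{j\ge k}\big((jN)^{-1/2}o_j+e_j\big)\Big).\tag{A.7}$$

**Proof.** Let $\bar g$ be the mean of $g$ on $I_j$. The point $u_j$ has derivative $(g(u_j)-\bar g)/\psi(u_j)$, so the derivative of $\log(R(I_j)/L(I_j))$ is
$$\ell_j(g)=\frac{\bar g-g(v_j)}{m-\varphi(v_j)}-\frac{g(v_{j-1})-\bar g}{\varphi(v_{j-1})-m}+\mathbf 1_{p=1}\frac{g(u_j)-\bar g}{w(1-w)\Delta_j\psi(u_j)}.$$
All denominators are of order $1/N$. The derivative of $\log L(I_k)$ consists of terms of the same form and is $O(No_k)$. This gives (A.6).

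For (A.7) we use an Euler–Maclaurin argument. The functional
$$\ell_0(P)=4\int_0^1P-2P(0)-2P(1)+4\cdot\mathbf 1_{p=1}\Big(P(1/2)-\int_0^1P\Big)$$
annihilates affine functions. Solving a triangular system gives constants $c_i$ such that
$$\ell_0(P)=\sum_{i=1}^{q-1}c_i\big(P^{(i)}(1)-P^{(i)}(0)\big)\qquad\text{whenever }\deg P\le q.$$

Let $P_j$ be a best polynomial approximation to $g$ on $\tilde I_j$. Markov's inequality for polynomials gives, for $i\ge1$,
$$\sup_{\tilde I_j}|P_j^{(i)}|\lesssim N^io_j,\qquad|(P_j-P_{j+1})^{(i)}(v_j)|\lesssim N^i(e_j+e_{j+1}).$$
On $I_j$, both $w-1/2$ and the relative variation of $\psi$ are $O((jN)^{-1/2})$. Therefore
$$\ell_j(g)=\sum_{i=1}^{q-1}c_i\frac{\Delta_j^{i-1}}{\psi(v_j)}\big(P_j^{(i)}(v_j)-P_j^{(i)}(v_{j-1})\big)+O\big(N(jN)^{-1/2}o_j+Ne_j\big).$$
By Lemma 5(a), consecutive coefficients $\Delta_j^{i-1}/\psi(v_j)$ have ratio $1+O((jN)^{-1/2})$. Summation by parts over $j\ge k$ gives (A.7). ∎

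### Proof of Theorem 3(a)

Write $\Psi=\Psi_{n,N}$, take $h$ from Table 1, and define
$$r_0=\min\{1,(Nh)^{-1}\},\qquad M=Nr_0^2,\qquad\nu=(nh)^{-1/2},$$
$$\varepsilon=\nu\sqrt{h^{-1}\log n},\qquad v_*=\nu^{2/3},\qquad\sigma(v)=\min\{h\sqrt v,v\}.$$
The three ranges correspond to $N\le h^{-1}$, $h^{-1}<N\le h^{-3/2}$ and $N>h^{-3/2}$. In range III, $\Psi=h^{s-1}$. In ranges I and II,
$$nMr_0h^{2s+1}=1,\qquad\Psi=M^2h^s.\tag{A.8}$$
In all ranges $h^s\le\nu\le h^{s-1/2}$. Substitution, using $s>4$, gives
$$h^s\big(M^2+\min\{N,h^{-1}\}\big)+\nu M^{3/2}r_0^{-1/2}+\nu+\varepsilon^2h^{-3}+\min\{\nu\sqrt N,\varepsilon\}\lesssim\Psi,\tag{A.9}$$
$$\varepsilon^2(v_*^{-1}+h^{-1})\lesssim\nu,\qquad\varepsilon=o(\sigma(v_*)).\tag{A.10}$$
In ranges II and III we also have $\nu/h\le\Psi$.

**Step 1: reduction to the optimality equations.** We use the following consequence of Talagrand's inequality for VC classes (Giné and Guillou 2002, Section 2). Suppose that $f\le B$ and $n^{-1/(2s)}\le h\le n^{-1/(2s+1)}$. A kernel average built from a product of two smooth compactly supported functions then deviates from its mean by $O(\varepsilon)$, uniformly on $\mathbf R^2$, with probability $1-O(1/n)$.

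The bias $\delta_0=E\hat f-f$ satisfies $\|\delta_0\|_{C^t}\lesssim h^{s-t}$ for $0\le t\le s$. Applying the deviation bound to the derivatives of $K$, we obtain an event $\Omega$ of probability $1-O(1/n)$ on which $\delta=\hat f-f$ satisfies
$$\|\nabla^i\delta\|_\infty\lesssim\varepsilon h^{-i},\qquad0\le i\le4.$$
The complement of $\Omega$ contributes $O(1/n)$ to the risk. On $\Omega$ we have $\|\delta\|_{C^{3+\eta}}=o(1)$, so $\hat\varphi$ is regular on $[0,A+c]$. Moreover,
$$\|\hat\varphi-\varphi\|_\infty\lesssim\varepsilon,\qquad|\hat A-A|\lesssim\int_0^A|\hat\varphi-\varphi|.$$

Let $\mathbf v$ be the optimal grid for $\varphi$, and put $d_k=H_k(\hat\varphi,\mathbf v)-H_k(\varphi,\mathbf v)$. We claim that, on $\Omega$,
$$\|\hat{\mathbf v}-\mathbf v\|\lesssim N^{-1}\sum_k|d_k|+|\hat A-A|.$$
For $J\ge J_0$, this is (A.4) for $\hat\varphi$, because $H(\varphi,\mathbf v)$ and $H(\hat\varphi,\hat{\mathbf v})$ are constant vectors.

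For $J<J_0$, Cond.3 and uniform convergence of the costs give $\hat{\mathbf v}-\mathbf v=o(1)$. Consider the Jacobian of $(H_j-H_{j+1})_{j\le J}$ with respect to $(v_1,\dots,v_J)$. At $(\varphi,\mathbf v)$ it is the Hessian of the total cost, with row $j$ divided by $pR(I_j)^p$. By Cond.3 it has a bounded inverse. The functions $\psi,\hat\psi$ are uniformly Hölder, so $\|\hat\varphi-\varphi\|_\infty=o(1)$ implies $\|\hat\psi-\psi\|_\infty=o(1)$. The derivatives of $L$ and $R$ involve no derivative of $\psi$. Hence the Jacobian for $\hat\varphi$, along the segment from $\mathbf v$ to $\hat{\mathbf v}$, differs from the preceding one by $o(1)$. The derivative in $v_N$ is bounded. Integrating along the segment proves the claim.

Applying (A.5) to $\hat F$, we obtain on $\Omega$
$$\|\hat\theta_n-\theta^*\|\lesssim N^{-1}\sum_k|d_k|+\int_0^A|\hat\varphi-\varphi|.\tag{A.11}$$

**Step 2: linearization of the profile.** We show that on $\Omega$, for $v_*\le v\le A$ and $i=0,1,2$,
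$$|(\hat\varphi-\varphi)^{(i)}(v)|\lesssim\varepsilon\,\sigma(v)^{-i},\qquad|(\hat\varphi-\varphi-S\delta)^{(i)}(v)|\lesssim\varepsilon^2\sigma(v)^{-1-i}.\tag{A.12}$$
Fix $v$. Put $\sigma=\sigma(v)$, $h_1=\sigma/\sqrt v$ and $x_y=x(v,\omega)+h_1y\omega$. On a fixed neighbourhood of the origin, the function
$$(y,z)\mapsto\frac{f(x_y)-\varphi(v)}\sigma+z\,\frac{\delta(x_y)}\varepsilon$$
has bounded $C^4$ norm, and its derivative in $y$ is negative and of order one. The solution $y_\omega(t,z)$ at which it equals $t$ has the same properties, with $t$ in place of $y$. So does the scaled area
$$\sigma^{-1}\Big(\tfrac12\int\big(\rho(v,\omega)+h_1y_\omega(t,z)\big)^2d\omega-v\Big).$$
Its inverse in the variable $t$, denoted by $\Phi(a,z)$, therefore has bounded $C^4$ norm near the origin.

Outside these radial windows, $|f-\varphi(v)|\gtrsim\sigma$, whereas $\varepsilon=o(\sigma)$. For small $t$ and $|\tau|\le1$, the function $f+\tau\delta$ thus has no other crossing of the level $\varphi(v)+\sigma t$. Its profile satisfies
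$$\varphi_\tau(v+\sigma a)=\varphi(v)+\sigma\Phi(a,\tau\varepsilon/\sigma).$$
Differentiating the boundary equation at $\tau=0$, with the area fixed, gives $\rho\,\partial_\tau\rho=(\partial_\tau\varphi_\tau-\delta)W/\varphi'$. This integrates to zero over $\omega$, so $\partial_\tau\varphi_\tau|_{\tau=0}=S\delta$. Taylor's formula in $z$ now proves (A.12).

Put $g_x=S[K_h(\cdot-x)]$. The directions contributing to $g_x(v)$ have measure $O(h/\sqrt v)$, so $|g_x(v)|\lesssim(h\sqrt v)^{-1}$. Also $\int|g_x(v)|\,dx\lesssim1$ and $\int|g_x(v)|\,dv\lesssim1$. Hence
$$\int g_x(v)^2dx\lesssim(h\sqrt v)^{-1},\tag{A.13}$$
and $E|S\delta(v)|\lesssim h^s+\nu v^{-1/4}$. Use (A.12) for $v\ge v_*$ and the uniform bound $O(\varepsilon)$ for $v<v_*$. With (A.10), this gives
$$E\big[|\hat\varphi(v)-\varphi(v)|;\Omega\big]\lesssim\nu v^{-1/2},\qquad0<v\le A.\tag{A.14}$$
The integral in (A.11) thus contributes $O(\nu)$.

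**Step 3: linearization of the equations.** Let $k_0$ be the least $k\ge2$ with $v_{k-1}\ge v_*$, and put $\sigma_j=\sigma(t_j)$. Let $\zeta=\hat\xi-\xi$ and $\zeta^{\rm lin}=-(S\delta)'/\psi$. On $I_j$, for $j\ge k_0$, (A.12) gives
$$|\zeta|\lesssim\frac\varepsilon{\sigma_j},\quad|\zeta'|\lesssim\frac\varepsilon{\sigma_j^2},\quad|\zeta-\zeta^{\rm lin}|\lesssim\frac{\varepsilon^2}{\sigma_j^2},\quad|(\zeta-\zeta^{\rm lin})'|\lesssim\frac{\varepsilon^2}{\sigma_j^3}.$$
By (P1) and (P2), the Taylor remainders of $\mathcal L$ and $\mathcal R$ at $\xi_j$ are $O((\operatorname{osc}_{I_j}\zeta)^2)$. The derivative of $\mathcal R-\mathcal L$ annihilates constants. Consequently, the linearization error is $O(\varepsilon^2\sigma_j^{-2})$ for $\log L(I_j)$, and $O(N^{-1}\varepsilon^2\sigma_j^{-3})$ for $\log(R(I_j)/L(I_j))$. Since $\sigma_j\le t_j$,
$$\frac1N\sum_{k\ge k_0}|d_k-T_k(S\delta)|\lesssim\frac{\varepsilon^2}N\sum_{j\ge k_0}\frac{t_j}{\sigma_j^3}\lesssim\varepsilon^2(h^{-3}+v_*^{-1})\lesssim\Psi.$$

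We next reduce the indices $k<k_0$ to the others. If $k_0>2$, then $k_0/N\lesssim v_*$, and $2k_0\le N$ for large $n$. Regularity of $\hat\varphi$ and Lemma 5(a) give $|d_j-d_{j+1}|\lesssim(jN)^{-1/2}$. Thus $|d_k-d_{k+k_0}|\lesssim\sqrt{v_*}$ for $k<k_0$, and the additional contribution to (A.11) is $O(v_*^{3/2})=O(\nu)$.

If $k_0=2$, then $N^{-1}|d_1-d_2|$ is at most a constant times the absolute changes in $R(I_1)$ and $L(I_2)$. With $g=\hat\varphi-\varphi$, the point $u_j$ moves by $O(|g(u_j)-\bar g|)$, because $\hat\psi\asymp1$. The changes are therefore controlled by the values of $|g|$ at $u_1,v_1,u_2$, which are points of order $1/N$, and by its means on $I_1,I_2$. By (A.14), their expectation on $\Omega$ is $O(\min\{\nu\sqrt N,\varepsilon\})$.

It remains to prove
$$\frac1N\sum_{k\ge k_0}E|T_k(S\delta)|\lesssim\Psi.\tag{A.15}$$

**Step 4: bias.** Take $g=S\delta_0$, and put
$$\mu_j=(N\sigma_j)^{-1}=\max\{(Nh^2j)^{-1/2},\,j^{-1}\}.$$
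In the variable $v/\sigma_j$, the interval $\tilde I_j$ has length of order $\mu_j$. By Lemma 4(b), the function $\delta_0(x(v,\omega))$ has $C^s$ norm $O(h^s)$ in that variable. On $\tilde I_j$, the weight $W$ has oscillation $O(1/j)$ and is within $O(j^{1-s})$ of a Taylor polynomial. Multiplying the two approximations and integrating over $\omega$ gives
$$o_j\lesssim h^s\min\{1,\mu_j\},\qquad e_j\lesssim h^s\big(\min\{1,\mu_j\}^s+j^{1-s}\big).$$
Since $s>4$, we have $\sum_{j\le N}j\min\{1,(Nh^2j)^{-s/2}\}\lesssim M^2$. Also $\sum_{j\ge k_0}j^{-1}\lesssim\log n$. By (A.7),
$$\frac1N\sum_{k\ge k_0}|T_k(S\delta_0)|\lesssim No_N+\sum_{j\ge k_0}(o_j+je_j)\lesssim h^s\big(\min\{N,h^{-1}\}+M^2\big)\lesssim\Psi.$$

**Step 5: variance.** Put $Y_k(x)=T_k(g_x)$. The standard deviation of $T_k(S\delta)$ is $O(n^{-1/2}\|Y_k\|_2)$. We bound its average over $k\ge k_0$ by dividing the plane into three zones according to $r=|x-x_0|$.

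Take a large constant $C_*$ such that $g_x$ vanishes on $[0,A]$ for $r>C_*$. If $C_*$ is large enough and $r\ge C_*h$, then $g_x$ is supported on an interval of length $O(hr)$ on which $v\asymp r^2$. This is because $f$ varies by $O(hr)$ on the disc of radius $h$ about $x$, and $\psi\asymp1$. For such $x$, $Y_k(x)=0$ unless $r\gtrsim\sqrt{t_k}$.

*(i) The zone $C_*h\le r\le C_*r_0$.* The support of $g_x$ meets $O(1)$ cells, all with index $O(M)$. By (A.6) and (A.13), the integral of $Y_k^2$ over this zone is at most a constant times
$$N^2\sum_{j\lesssim M}(h\sqrt{t_j})^{-1}+N^4r_0^2\lesssim N^3r_0/h.$$
It vanishes unless $k\lesssim M$. The contribution to (A.15) is therefore of order at most
$$(M/N)(N^3r_0)^{1/2}\nu=\nu M^{3/2}r_0^{-1/2}.$$

*(ii) The zone $r>C_*\max\{h,r_0\}$.* This zone contributes only in ranges II and III, where $r_0=(Nh)^{-1}$. By Lemma 4(b), $g_x$ has $C^{s-1}$ norm $O((hr)^{-1})$ in the variable $v/(hr)$. Its support meets $O(Nhr)$ of the intervals $\tilde I_j$, $j\ge2$. For these,
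$$t_j\asymp r^2,\qquad o_j\lesssim N^{-1}(hr)^{-2},\qquad e_j\lesssim(hr)^{-1}(Nhr)^{1-s}.$$
Thus (A.7) gives
$$|Y_k(x)|\lesssim(hr)^{-2}(\mathbf 1_{o_k\ne0}+\mathbf 1_{o_N\ne0})+h^{-1}r^{-2}+N^2(r_0/r)^{s-1}.$$
If $o_k\ne0$, then $r\asymp\sqrt{t_k}$ and $|f(x)-\varphi(v_k)|\lesssim h\sqrt{t_k}$. The set of such $x$ has area $O(h\sqrt{t_k})$. Integrating over the part of the zone where $r\gtrsim\sqrt{t_k}$, we get
$$\int Y_k^2\lesssim h^{-3}t_k^{-3/2}+N^4r_0^2\min\{1,M/k\}^{s-2}.$$
Since $s>4$, $\sum_k\min\{1,M/k\}^{(s-2)/2}\lesssim M$. The contribution to (A.15) is therefore of order at most
$$\nu/h+n^{-1/2}MNr_0=\nu/h+\nu M^{3/2}r_0^{-1/2}.$$

*(iii) The zone $r\le C_*h$.* Here $g_x=O_{s-1}(h^{-2})$, with support in $\{v\lesssim h^2\}$. The zone contributes only if $N\gtrsim h^{-2}$, which for large $n$ implies range III. We have $o_j\lesssim h^{-2}/j$ and $e_j\lesssim h^{-2}j^{1-s}$, so (A.7) gives $|Y_k|\lesssim h^{-2}/t_k$. The zone has area $O(h^2)$. Its contribution is $O(n^{-1/2}h^{-1}\log n)=O(\nu/h)$.

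All three contributions are $O(\Psi)$. This proves (A.15), and part (a) follows from (A.11). ∎

### Proof of Theorem 3(b)

Choose a smooth, nonincreasing, compactly supported density $\varphi_0$ on $[0,\infty)$ that is positive and affine, with slope $-\psi_0<0$, on $[0,A+c]$, where $\int_0^A\varphi_0=\beta$. Let $\chi$ be smooth, even and supported in $(-1,1)$, with $\chi(0)=1$ and $\int\chi=0$. We use the densities
$$f_g(x)=(\varphi_0+g)(\pi|x|^2).$$
Each perturbation $g$ below is supported in $(0,A)$ and satisfies
$$\int g=0,\qquad\|g\|_{C^1}=o(1),\qquad\|g(\pi|\cdot|^2)\|_{C^s}\lesssim1.$$
Thus $f_g$ has profile $\varphi_0+g$ and the same value of $A$, and it belongs to $\mathcal F$ for large $B$.

For $J<J_0$, the cost under $\varphi_0$ is a constant multiple of $\sum\Delta_j^{p+1}$. It grows quadratically away from the uniform grid. The perturbed costs converge to it uniformly, and their Hessians converge uniformly near that grid. Hence Cond.3 holds for small $c_0$ and large $n$.

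The Kullback–Leibler divergence between samples from $f_g$ and $f_{\tilde g}$ is $O(n\int(g-\tilde g)^2)$. We use two standard bounds (Tsybakov 2009, Theorems 2.2 and 2.12). Two hypotheses with bounded divergence force a risk of the order of their separation. A hypercube with bounded divergence between neighbours forces a Hamming risk of the order of its dimension.

**Ranges I and II.** Let $v_j=At_j$, which is the optimal grid for $\varphi_0$. Let $\mathcal J$ be the set of integers in $[M/3,2M/3]$, so that $|\mathcal J|\asymp M$. Put
$$g(v)=h^s\sum_{j\in\mathcal J}\chi\Big(\frac{4(v-v_j)}{Ahr_0}\Big).$$
The bumps have radius at most $A/(4N)$ and lie where $v\asymp r_0^2$. Their derivatives of order $i$ are $O(h^s(hr_0)^{-i})$, and $r_0\ge\sqrt h$. This verifies the requirements on $g$. It also shows that $\varphi=\varphi_0+g$ is regular with $\Lambda=o(1)$. By (A.8), $n\int g^2\lesssim1$.

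Each half of a bump has integral zero. The perturbation therefore changes neither the cell means nor the values at the cell midpoints. For $j\in\mathcal J$,
$$R(I_j)=\frac{\psi_0A}{2N}-h^s,\qquad L(I_{j+1})=\frac{\psi_0A}{2N}+h^s.$$
Write $H_k=H_k(\varphi,\mathbf v)$. The increment $H_{j+1}-H_j$ is positive and of order $Nh^s$ for $j\in\mathcal J$, and is zero otherwise. Thus $H$ is constant on each of the blocks $\{k\le\min\mathcal J\}$ and $\{k>\max\mathcal J\}$. Its two values differ by an amount of order $MNh^s=o(1)$, and $|H|_*\lesssim M^2h^s=\Psi$.

Let $\mathbf v'$ be optimal for $\varphi$. Since $\Lambda=o(1)$, (A.4) applies for every $N$ and gives $\|\mathbf v'-\mathbf v\|\lesssim\Psi$. By (A.3), there is a constant $a$ such that
$$\sum_k|Z'_k-e^{a-H_k}Z_k|=o(\Psi).$$
On at least one of the two blocks, $|e^{a-H_k}-1|\gtrsim MNh^s$. Each block has at least $M/3$ elements, so on that block $|\sum(Z_k'-Z_k)|\gtrsim\Psi$.

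Up to sign, this sum is $\int_{v_j}^{v_j'}\psi^\kappa$, with $j=\min\mathcal J$ or $j=\max\mathcal J$. Hence $|v_j'-v_j|\gtrsim\Psi$. Since $\int_0^{v_j}g=0$, the $j$th optimal contents of $f_0$ and $f_g$ differ by at least $c\Psi$. The two-point bound gives the result for both losses.

**Range III.** Choose points $y_i$ spaced $2h$ apart in $[A/3,2A/3]$, their number being of order $1/h$. For a vector $\tau$ of signs, put
$$g_\tau(v)=h^s\sum_i\tau_i\,\chi\big((v-y_i)/h\big).$$
These perturbations meet the requirements above, and neighbouring sign vectors have divergence $O(nh^{2s+1})=O(1)$. For the profile $\varphi_0+g_\tau$,
$$|\xi-\log\psi_0|\lesssim h^{s-1},\qquad|\xi'|\lesssim h^{s-2},\qquad|\xi''|\lesssim h^{s-3}.$$
On its optimal grid, (P1)–(P3) give $|\mathcal G[\xi_j]|\lesssim h^{s-2}/N$ and $|\mathcal E[\xi_j]|\lesssim h^{s-3}/N^2$.

Let $\mathcal K_i=\{k:|At_k-y_i|<h\}$, and recall that $1/N\le h^{3/2}$. By (A.2) and stationarity, $\log Z_k$ varies by $O(h^{s-3/2})$ over all $k$, and by $O(h^{s-1/2})$ over each $\mathcal K_i$. The first bound implies $N\Delta_k/A=1+O(h^{s-3/2})$. Hence $v_k-At_k$ is $O(h^{s-3/2})$, and it varies by $O(h^{s-1/2})$ over $\mathcal K_i$.

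The band probability $\pi_k(\tau)=\beta^{-1}\int_{I_k}(\varphi_0+g_\tau)$ satisfies
$$\log\pi_k(\tau)=\log(Z_k/\beta)-\kappa\xi(v_k)+\log\varphi_0(v_k-\Delta_k/2)+O(h^{s-1/2}).$$
Substituting the preceding estimates gives, for $k\in\mathcal K_i$,
$$\log\pi_k(\tau)=a_i(\tau)+\log\varphi_0\Big(\frac{A(k-1/2)}N\Big)+\frac{\kappa\tau_ih^{s-1}}{\psi_0}\,\chi'\Big(\frac{At_k-y_i}h\Big)+O(h^{s-1/2}),$$
where $a_i(\tau)$ does not depend on $k$.

Suppose that $\tau_i\ne\tau_i'$. The function $\chi'$ takes both signs, and $|\mathcal K_i|\asymp Nh\to\infty$. Whatever the value of $a_i(\tau)-a_i(\tau')$, a fixed fraction of the indices in $\mathcal K_i$ therefore satisfy $|\log\pi_k(\tau)-\log\pi_k(\tau')|\gtrsim h^{s-1}$. As $\pi_k\asymp1/N$ and the blocks are disjoint,
$$\|\theta^*(f_{g_\tau})-\theta^*(f_{g_{\tau'}})\|\gtrsim h^s\,\#\{i:\tau_i\ne\tau'_i\}.$$
The hypercube bound gives a risk of at least $ch^{s-1}=c\Psi$. ∎
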